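# APPROXIMATION ORDER TO A FUNCTION AND ITS GRADIENT ON A COMPACT SET OF ANY DIMENSION BY A FEEDFORWARD NEURAL NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of neurons that a network with one hidden layer needs to approximate a $C^1$ function and its gradient uniformly on a compact set $K\subset\mathbb R^d$. The bounds are given by the covering numbers $M(K,t)$, and no constant depends on $d$ or $K$. Let $\omega_1(f,t)>0$ be the modulus of continuity of $\nabla f$, and let $\eta>0$. For convex $K$ and a class of smooth activation functions containing the logistic function, $\tanh$ and $\cos$, the errors $Ct\,\omega_1(f,t)$ and $C\omega_1(f,t)$ are attained with $C_*M(K,c_*t)^{1+\eta}$ neurons. For these three activation functions the exponent cannot be less than $1$, whatever the weights. For an arbitrary compact set we prove the same upper bound with an extra factor of at most $d$ and a logarithmic factor. On convex sets, every nonpolynomial $C^\infty$ activation function attains the exponent $2+\eta$.

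AMS Mathematics Subject Classification: 41A25, 41A28, 41A30, 41A46, 41A63

Key words and phrases: Approximation order, simultaneous approximation, covering number, feedforward neural network

## 1. Introduction

Two questions are asked about approximation by a neural network. The density problem asks whether the error can be made small, and its answer is the same on every compact set. The complexity problem asks how many neurons are needed, and its answer must depend on the set. The sets that occur in applications usually lie in a space of high dimension without filling it, so it is important to know which property of the set decides the complexity.

A feedforward neural network with $n$ neurons on $\mathbb R^d$ is a function

$$N(x)=\sum_{j=1}^n a_j\,\sigma(w_j\cdot x+b_j),\qquad w_j\in\mathbb R^d,\quad a_j,b_j\in\mathbb R. \tag{1.1}$$

For smooth $\sigma$, Mhaskar [16] obtained the order $n^{-r/d}$ for functions with $r$ derivatives on a cube. Maiorov and Meir [15] showed that this is sharp up to a logarithm for the logistic function. Li, Mao and Xu [13] recently obtained this order on general domains with prescribed inner weights. Barron [5] proved an order independent of $d$ under a condition on the Fourier transform, and Bach [3] treated functions of a few linear forms. Hsu et al. [11] studied the joint dependence on $d$ and the accuracy for mean square approximation on a cube. Orders governed by the box dimension of a set are known for deep networks [17] and Gaussian kernel methods [10].

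Gallant and White [7] and Li [14] proved density results for a function together with its derivatives. Hahm and Hong [9] gave a simultaneous approximation order on $[0,1]$. They approximated $f\in C^1[0,1]$ by a Bernstein polynomial and replaced the polynomial by difference quotients of $\sigma$. Their errors are the moduli of continuity of $f$ and $f'$ at a scale of order $1/\sqrt n$.

In this paper, we relate the complexity of simultaneous approximation to the covering number $M(K,t)$, uniformly in the dimension. Let $n_\sigma(K,t)$ be the least $n$ such that every $f$ with a $1$-Lipschitz gradient on $\mathbb R^d$ has a network (1.1) satisfying $|f-N|\le t^2$ and $|\nabla f-\nabla N|\le t$ on $K$. If $K$ is compact and convex, and $\sigma$ is the logistic function, $\tanh$ or $\cos$, we prove

$$\frac{c\,M(K,Ct)}{\log\big(2M(K,Ct)\big)}\le n_\sigma(K,t)\le C_*\,M(K,c_*t)^{1+\eta}. \tag{1.2}$$

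Here $\eta>0$ is arbitrary, $c$ and $C$ are absolute, and $c_*$ and $C_*$ depend only on $\eta$ and $\sigma$. The upper bound also holds for arctan, erf, softplus, GELU and SiLU. It extends to every compact set at the cost of a logarithmic factor and a factor of at most $\min\{d,M(K,t)\}$. We know of no earlier bound of this kind for one hidden layer.

We first approximate $f$ by a Gaussian mean, which takes the place of the Bernstein polynomial. We then replace Gaussian means by networks on successively finer scales, correcting the earlier errors at each step. The construction is probabilistic.

Several ingredients are borrowed. The random partition in Lemma 2.7 follows [1, 12]. The convex function in Theorem 3.1 is related to the extension formula of [2] and the aggregation rule of [6]. Sampling an integral representation is the method of [5], and counting sign patterns on a lattice follows [4, 15].

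## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,t)$ for a closed ball, and $\partial_v$ for a directional derivative. The first order Taylor polynomial of $u$ at $x$ is $J_xu$. The letter $g$ denotes a standard Gaussian vector, $\gamma_s$ is the density of $sg$, and

$$[F]_{y,s}:=\big(\mathbb E|F(y+sg)|^2\big)^{1/2}.$$

The letters $c,C$ denote positive absolute constants, while $c_*,C_*$ may depend on $\eta$ and $\sigma$. Their values may change from line to line.

**Definition 2.1.** *Let $K\subset\mathbb R^d$ be compact and $t>0$. A $t$-net is a subset of $K$ which is within distance $t$ of every point of $K$, and $M(K,t)$ is the least size of a $t$-net. We denote by $D(K,t)$ the least $D\ge1$ such that some affine subspace of dimension $D$ is within distance $t$ of every point of $K$. We put $R:=\max\{\operatorname{diam}K,t\}$ and*

$$\omega_0(f,t):=\sup|f(x)-f(y)|,\qquad \omega_1(f,t):=\sup|\nabla f(x)-\nabla f(y)|,$$

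*where $x,y$ range over the convex hull of $K$ with $|x-y|\le t$.*

The affine hull of a net shows that $D(K,t)\le\min\{d,M(K,t)\}$. Convex sets satisfy a much better bound.

**Lemma 2.2.** *If $K$ is convex, then $R/t\le2M(K,t)$ and, for every integer $m\ge1$,*

$$D(K,t)\le m\,M\big(K,t/(2m)\big)^{1/m}.$$

*Proof.* The first bound follows by covering a longest segment of $K$.

For the second, assume $D:=D(K,t)>m$. Choose $y_0,\dots,y_D\in K$ so that each $y_j$, $j\ge1$, is at distance more than $t$ from the affine hull of its predecessors. Consider two different $m$-element subsets of these points, and let $y_j$ be the last point belonging to only one of them. The difference of their centroids is $\pm(y_j-y)/m$, where $y$ is an affine combination of earlier points. Hence the centroids are more than $t/m$ apart, and $M(K,t/(2m))\ge\binom Dm\ge(D/m)^m$. □

**Definition 2.3.** *An activation function $\sigma$ is admissible if $\sigma=\cos$, or if $\sigma$ is a nonpolynomial $C^\infty$ function such that, for every $p$, we have $\sigma^{(q)}(\tau)=O(|\tau|^{-p})$ as $|\tau|\to\infty$ for all sufficiently large $q$.*

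All the activation functions named after (1.2), as well as the logistic function and $\tanh$, are admissible.

Put $\varphi(\tau)=e^{i\tau}$ if $\sigma=\cos$. Otherwise put $\varphi=\sigma^{(q)}$, where $q\ge1$ will depend only on $\eta$ and $\sigma$. For a linear subspace $H\subset\mathbb R^d$, an *$H$-block* is a function

$$\operatorname{Re}\big[(\alpha+V\cdot x)\,\varphi(w\cdot x-b)\big],\qquad w\in H,\quad b\in\mathbb R,\quad \alpha\in\mathbb C,\quad V\in H^\perp+iH^\perp. \tag{2.1}$$

**Lemma 2.4.** *Every block and every affine function is a limit, in $C^1$ on compact sets, of networks with at most $C_*$ neurons.*

*Proof.* Each derivative $\sigma^{(r)}(w\cdot x-b)$ is a limit of $r$th difference quotients in $b$, which use $r+1$ neurons. Moreover,

$$(V\cdot x)\,\psi'(w\cdot x-b)=\lim_{h\to0}\frac{\psi((w+hV)\cdot x-b)-\psi(w\cdot x-b)}{h} \tag{2.2}$$

for smooth $\psi$ and real $V$. Both limits hold in $C^1$ on compact sets. Apply (2.2) with $\psi=\sigma^{(q-1)}$, or with $\psi=\sin$ and $\psi=\cos$. Taking $w=0$ gives the affine functions. □

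The next definition lets us treat continuous and differentiable targets together.

**Definition 2.5.** *A family $(T_x)_{x\in K}$ of affine functions on $\mathbb R^d$ is $(A,t)$-regular if*

$$|T_x(z)-T_y(z)|\le A\big(|z-x|^2+|z-y|^2+t^2\big)\qquad(x,y\in K,\ z\in\mathbb R^d).$$

Using this inequality on $B(x,|x-y|+t)$, we obtain

$$|\nabla T_x-\nabla T_y|\le6A(|x-y|+t). \tag{2.3}$$

Since $\omega_r(f,\lambda t)\le(1+\lambda)\omega_r(f,t)$ for $r=0,1$, we have two examples.

(1) The constants $T_x=f(x)$ form a $(2\omega_0(f,t)/t^2,\,t)$-regular family.

(2) The polynomials $T_x=J_xf$ form a $(6\omega_1(f,t)/t,\,t)$-regular family.

We use two known results. The first is a form of Bernstein's inequality in a Hilbert space [18, Theorem 3.3]. The second is Warren's bound in the form given in [8].

**Lemma 2.6.** (1) *Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in a finite dimensional Hilbert space. If $\mathbb E|X|^m\le m!\,W^{m-1}$ for all $m\ge2$, then for $0<\epsilon\le1$,*

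$$\mathbb P\Big(\Big|\frac1n\sum_jX_j-\mathbb EX\Big|>\epsilon\Big)\le2e^{-cn\epsilon^2/W}.$$

(2) *A list of $P$ real polynomials of degree at most $\Delta\ge1$ in $V\le P$ variables has at most $(8e\Delta P/V)^V$ sign patterns in $\{-1,0,1\}^P$.*

In Lemma 2.7 and Theorem 3.2 we fix $0<\eta\le1$, an integer $k$, and points $x_1,\dots,x_M\in\mathbb R^d$ with

$$k\ge k_0(\eta,\sigma),\qquad M\le e^{k/\eta}. \tag{2.4}$$

We put $c_0=e^{-4-1/\eta}$ and $\delta=c_0\sqrt k$. We take $k_0$ so large that $\delta\ge4$ and each factor $C_*k^C$ that occurs is at most $e^k$. Thus **the base of every factor $C^k$ below is an absolute constant**.

**Lemma 2.7.** *Under (2.4), there is a smooth real function $\Theta$ with the following properties.*

(1) *$|\partial_v^r(1-\Theta)|\le e^{-k/4}$ on $\bigcup_jB(x_j,\delta/2)$ for $|v|=1$ and $r=0,1,2$.*

(2) *If $[F]_{x_j,1}\le1$ for every $j$, then*

$$\Theta(x)\,(F*\gamma_1)(x)=\mathbb E\big[a\,e^{i\rho g\cdot x}\big],\qquad \mathbb E|a|^2\le C^kM, \tag{2.5}$$

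*for some random variables $a\in\mathbb C$ and $\rho\ge1$. The variable $\rho$ is independent of $g$, its density at $\rho$ is at most $k\rho$, and each of its moments is bounded in terms of $\eta$ and the order of the moment.*

*Proof.* We first construct an approximate partition of unity. Let $G$ be a $k\times d$ matrix with independent standard Gaussian entries, and let $Z$ be an independent standard Gaussian vector in $\mathbb R^k$. Set

$$S_j=B(Gx_j,4\delta\sqrt k)\setminus\bigcup_{l<j}B(Gx_l,4\delta\sqrt k),\qquad \pi_j(x)=\mathbb P(Gx+\delta Z\in S_j).$$

The sets $S_j$ are disjoint, so $\sum_j\pi_j\le1$. The vector $G(x-x_j)+\delta Z$ has the law of $(|x-x_j|^2+\delta^2)^{1/2}Z$. We use the Chernoff bounds

$$\mathbb P(|Z|^2>8k)\le e^{-k},\qquad \mathbb P(|Z|^2\le\lambda k)\le(e\lambda)^{k/2}\quad(0<\lambda<1).$$

For $x\in\bigcup_jB(x_j,\delta)$ they give

$$\sum_j\pi_j(x)\ge1-e^{-k},\qquad \sum_{j:\,|x-x_j|>\sqrt k}\pi_j(x)\le M(16ec_0^2)^{k/2}\le e^{-k}. \tag{2.6}$$

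Next, let $\beta$ be the Bernstein polynomial of degree $5k$ of the indicator function of $[1/5,1]$:

$$\beta(y)=\sum_{m=k}^{5k}\binom{5k}{m}y^m(1-y)^{5k-m}=y^k\sum_{m=0}^{4k}\beta_my^m,\qquad \sum_m|\beta_m|\le3^{5k}.$$

Put $\chi(u)=\beta(e^{-|u|^2/(2k)})$ and

$$\Theta(x)=\sum_j\pi_j(x)\chi(x-x_j).$$

We have $0\le\chi\le1$, and Hoeffding's inequality gives $\chi(u)\ge1-e^{-k}$ for $|u|\le\sqrt k$. By (2.6), $0\le1-\Theta\le3e^{-k}$ on $\bigcup_jB(x_j,\delta)$.

For $r\le3$ and $|v|=1$, differentiation of the density of $\delta Z$ gives

$$\sum_j|\partial_v^r\pi_j|\le C\delta^{-r}\,\mathbb E|Gv|^r\le C_*.$$

Also $|\beta^{(r)}|\le(10k)^r$ on $[0,1]$. Hence $|\partial_v^3\Theta|\le C_*k^3$. Taylor's formula on a segment of length $\tau=e^{-k/3}$ now shows that, on $\bigcup_jB(x_j,\delta/2)$,

$$|\partial_v^r(1-\Theta)|\le Ce^{-k}\tau^{-r}+C_*k^3\tau^{3-r}\le e^{-k/4}\qquad(r\le2).$$

This proves (1).

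For (2), put $h=F*\gamma_1$. The Hermite polynomials satisfy

$$\mathbb E\,\mathrm{He}_\alpha(u+g)=u^\alpha,\qquad \mathbb E\big[\mathrm{He}_\alpha(g)e^{ig\cdot u}\big]=(iu)^\alpha e^{-|u|^2/2}.$$

Multiply the $\alpha$th Hermite coefficient of $F(x_j+\cdot)$ by $(-i)^{|\alpha|}$. The resulting function $F_j$ satisfies

$$\mathbb E|F_j(g)|^2\le1,\qquad e^{-|u|^2/2}h(x_j+u)=\mathbb E\big[F_j(g)e^{ig\cdot u}\big].$$

Let $g_1,g_2$ be standard Gaussian vectors, let $m$ be uniform on $\{0,\dots,4k\}$, and take them independent. With $w'=g_1+\sqrt{m/k}\,g_2$, we obtain

$$\chi(x-x_j)h(x)=\mathbb E\big[b_je^{iw'\cdot x}\big],\qquad b_j=(4k+1)\beta_mF_j(g_1)e^{-iw'\cdot x_j},\qquad \mathbb E|b_j|^2\le C^k. \tag{2.7}$$

Let $\zeta$ have the law of $Z/\delta$, independently of $G$, and write $\widehat u(\zeta)=\int u(y)e^{-i\zeta\cdot y}dy$. Fourier inversion in $\mathbb R^k$ gives

$$\pi_j(x)=\mathbb E\big[a_je^{iG^T\zeta\cdot x}\big],\qquad a_j=(2\pi\delta^2)^{-k/2}\,\widehat{1_{S_j}}(\zeta). \tag{2.8}$$

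The density of $\zeta$ is at most $(\delta^2/2\pi)^{k/2}$, and each $S_j$ has volume at most $(32\pi e\delta^2)^{k/2}$. By Plancherel's theorem and disjointness, all complex numbers $z_j$ satisfy

$$\mathbb E\Big|\sum_ja_jz_j\Big|^2\le(16e)^{k/2}\sum_j|z_j|^2.$$

Take the variables in (2.7) independent of those in (2.8), multiply, and sum over $j$. This represents $\Theta h$ with the coefficient $a=\sum_ja_jb_j$ and the frequency $w=w'+G^T\zeta$, and $\mathbb E|a|^2\le C^kM$.

Given $m$ and $\zeta$, the vector $w$ is Gaussian with covariance $\rho^2I$, where $\rho^2=1+m/k+|\zeta|^2$. So $g=w/\rho$ is standard Gaussian and independent of $\rho$. Finally, $|\zeta|^2$ has the law of $|Z|^2/(c_0^2k)$, and the density of $|Z|^2$ is at most $1/2$. This gives the assertions about $\rho$. □

## 3. Main results

We begin with approximation by a Gaussian mean. Smoothing $f$ itself would move a point by $s\sqrt d$. We construct a function which feels the noise only at the scale $s\sqrt{\log M}$.

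**Theorem 3.1.** *Let $(T_x)_{x\in K}$ be $(A,t)$-regular, let $x_1,\dots,x_M$ be a $t$-net of $K$, and let $s\sqrt{\log(2M)}\le t$. Then there is $F\in C^1(\mathbb R^d)$ with a $CA$-Lipschitz gradient such that*

$$[F-T_x]_{y,s}\le CAt^2\qquad(x\in K,\ |y-x|\le t). \tag{3.1}$$

*Moreover, $h=F*\gamma_s$ satisfies*

$$|h(x)-T_x(x)|\le CAt^2,\qquad|\nabla h(x)-\nabla T_x|\le CAt\qquad(x\in K). \tag{3.2}$$

*Proof.* We may assume $A=1$. The function

$$\ell_x(z)=T_x(z)+2|z|^2-2|z-x|^2$$

is affine. Denote its gradient by $\xi_x$, and write $\ell_j,\xi_j$ when $x=x_j$. Fix $x\in K$ and put $r_j=|x-x_j|$. Regularity and (2.3) give

$$-3r_j^2-t^2\le\ell_j(x)-\ell_x(x)\le-r_j^2+t^2,\qquad|\xi_j-\xi_x|\le10(r_j+t). \tag{3.3}$$

Define

$$S(z)=\max_\lambda\Big\{\sum_j\lambda_j\ell_j(z)+\frac1{400}\Big(\sum_j\lambda_j|\xi_j|^2-\Big|\sum_j\lambda_j\xi_j\Big|^2\Big)\Big\},$$

where $\lambda$ runs over probability vectors. Maximizing first with $\xi=\sum_j\lambda_j\xi_j$ fixed, we see that $S$ is the Legendre transform of $|\xi|^2/400$ plus a polyhedral convex function. Hence $\nabla S$ is $200$-Lipschitz.

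Let $v_j$ be a unit vector parallel to $\xi_j-\xi_x$, and put $Y(z)=\max_j|v_j\cdot(z-x)|$. The variance in the definition of $S$ is at most

$$\sum_j\lambda_j|\xi_j-\xi_x|^2\le200\sum_j\lambda_j(r_j^2+t^2).$$

Thus (3.3) gives

$$S(z)-\ell_x(z)\le\max_j\Big\{-\frac{r_j^2}2+\frac{3t^2}2+10(r_j+t)Y(z)\Big\}\le C\big(t^2+Y(z)^2\big).$$

Concentrating $\lambda$ at an index with $r_j\le t$ gives $S(z)-\ell_x(z)\ge-4t^2-20tY(z)$.

If $|y-x|\le t$, then $Y(y+sg)\le t+s\max_j|v_j\cdot g|$. Since $\mathbb E\max_j|v_j\cdot g|^4\le C\log^2(2M)$, we obtain $[S-\ell_x]_{y,s}\le Ct^2$.

Apply the same construction to the zero family and call the result $S^0$. Then $F=S-S^0$ satisfies (3.1). Gaussian means preserve affine functions, so $|h-T_x|\le Ct^2$ on $B(x,t)$. Since $\nabla h$ is $C$-Lipschitz, Taylor's formula gives (3.2). □

Next we replace a Gaussian mean by blocks. The affine factor in (2.1) supplies all the derivatives normal to $H$, so only the dimension of $H$ enters the count.

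**Theorem 3.2.** *Let $\sigma$ be admissible and assume (2.4). Suppose that $x_1,\dots,x_M$ lie in a linear subspace $H$ of dimension $D$, where $1\le D\le M$. Put $U=H\cap\bigcup_jB(x_j,\delta/2)$, and let $F$ be real with $[F]_{y,1}\le1$ for $y\in U$. Then there is a sum $N$ of at most $C^kDM$ $H$-blocks such that $u=N-F*\gamma_1$ satisfies*

$$|u|,\ |\nabla u|,\ |\partial_v\nabla u|\le e^{-k/5}\quad\text{on }U\qquad(v\in H,\ |v|=1). \tag{3.4}$$

*In each block, $|w|\le C^k\sqrt D$ and $|\alpha|+|V|\le C^kM$.*

*Proof.* Put $h=F*\gamma_1$. For any unit vector $v\in\mathbb R^d$ we have $\partial_v^rh(y)=\mathbb E[F(y+g)\mathrm{He}_r(g\cdot v)]$. So the derivatives of $h$ of order at most two are bounded by $C$ on $U$. By Lemma 2.7, those of $(1-\Theta)h$ are bounded there by $Ce^{-k/4}$.

Let $P$ and $P^\perp$ be the orthogonal projections onto $H$ and $H^\perp$. For a smooth function $u$, write $\overline u=(u,P^\perp\nabla u)$ on $H$. The norm of a symmetric matrix is attained by its quadratic form. It therefore suffices to find $N$ with

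$$\big|\partial_v^r\big(\overline N-\overline{\Theta h}\big)(x)\big|\le Ce^{-k}\qquad(x\in U,\ v\in H,\ |v|=1,\ r\le2). \tag{3.5}$$

All errors in this proof are measured as in (3.5).

Put $\Lambda=e^k$ and $p=p_0+\lceil1/\eta\rceil$, where $p_0$ is a large absolute constant. By (2.4), each error of the form $C^k\sqrt M\Lambda^{-p}$ below is then at most $e^{-k}$. If $\sigma\ne\cos$, choose $q$ so that $\varphi$ and its first three derivatives are $O(|\tau|^{-p})$.

*Step 1: removal of the normal frequencies.* In (2.5), put $\theta=Pg$ and

$$\mathbf a(\rho,\theta)=\mathbb E\big[a\,(1,i\rho P^\perp g)\,\big|\,\rho,\theta\big].$$

Then $\overline{\Theta h}(x)=\mathbb E[\mathbf a\,e^{i\rho\theta\cdot x}]$ for $x\in H$. Given $\rho$ and $\theta$, the constant $1$ and the coordinates of $P^\perp g$ in an orthonormal basis of $H^\perp$ are orthonormal random variables. Bessel's inequality gives $\mathbb E|\mathbf a/\rho|^2\le C^kM$.

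Replace $\mathbf a$ by zero where $\rho>\Lambda$ or $|\theta|>\Lambda\sqrt D$. The moments of $\rho$, $|\theta|/\sqrt D$ and $\theta\cdot v$ are bounded in terms of $\eta$ and their order. The inequalities of Hölder and Markov therefore bound the error by $C^k\sqrt M\Lambda^{-p}$. After this replacement, $\mathbb E|\mathbf a|^2\le C^kM$.

*Step 2: passage to $\varphi$.* We claim that, with an error of at most $2e^{-k}$, the function $\overline{\Theta h}$ equals

$$\int_\Omega\mathbf c\,\varphi(w\cdot x-b)\,d\nu. \tag{3.6}$$

Here $\mathbf c,w,b$ are functions on a measure space $(\Omega,\nu)$, with $w\in H$ and $|w|\le C^k\sqrt D$. Writing $Y=\partial_v^r[\varphi(w\cdot x-b)]$, we also require

$$\int_\Omega(1+|\mathbf c|^2)\,d\nu\le C^kM,\qquad\int_\Omega|Y|^m\,d\nu\le m!\,C^{km}\quad(m\ge2). \tag{3.7}$$

For $\sigma=\cos$, take the probability measure of Step 1, restricted to the retained set, with $\mathbf c=\mathbf a$, $w=\rho\theta$ and $b=0$. The moment bound follows from $\mathbb E|\theta\cdot v|^{2m}\le2^mm!$.

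Otherwise, $\varphi$ is real, integrable and nonzero. Hence $|\widehat\varphi|\ge c_*$ on some interval $[\lambda,\kappa\lambda]$ with $\lambda>0$ and $\kappa>1$. For the integers $\mu\ge0$ with $\kappa^\mu\le\Lambda$, put $I_\mu=[\kappa^\mu,\kappa^{\mu+1})$ and $r_\mu=\kappa^\mu/\lambda$. There are at most $\Lambda$ such integers, and $r_\mu\le\Lambda^2$. With $\psi$ the density of $\rho$, define

$$w=r_\mu\theta,\qquad \mathbf c(\mu,\theta,b)=\int_{I_\mu}\frac{\mathbf a(\rho,\theta)\,e^{i\rho b/r_\mu}}{\widehat\varphi(\rho/r_\mu)}\,\psi(\rho)\,d\rho.$$

Let $\nu$ be the product of counting measure in $\mu$, Gaussian measure on $\{|\theta|\le\Lambda\sqrt D\}$, and Lebesgue measure in $b$. The identity

$$\int e^{i\zeta b}\varphi(\tau-b)\,db=\widehat\varphi(\zeta)e^{i\zeta\tau}$$

shows that (3.6), taken over the whole space, equals $\mathbb E[\mathbf a\,e^{i\rho\theta\cdot x}]$. Plancherel's theorem in $b$ and the bound $\psi(\rho)\le k\rho$ give $\int|\mathbf c|^2d\nu\le C^kM$. The moment bound in (3.7) follows by integrating first in $b$.

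It remains to restrict to a set of small measure. Let

$$\Omega=\big\{\min_j|w\cdot x_j-b|\le2\Lambda^4\big\}.$$

Then $\nu(\Omega)\le C^kM$. Suppose that $x\in U$ and $|x-x_j|\le\delta/2$. Outside $\Omega$, either $|w\cdot(x-x_j)|>\Lambda^4$ or $|w\cdot x-b|>\Lambda^4$. For fixed $\mu$, the first event has Gaussian measure at most $2e^{-\Lambda^2/2}$. On the second we use the decay of $\varphi^{(r)}$. Together these give

$$\|Y\|_{L^2(\Omega^c,\nu)}\le C^k\Lambda^{-p}.$$

By the Cauchy–Schwarz inequality, restriction to $\Omega$ causes an error of at most $C^k\sqrt M\Lambda^{-p}$. This proves the claim.

*Step 3: sampling.* Put $Q=\int_\Omega(1+|\mathbf c|^2)d\nu$. Draw $n$ independent points from the probability measure $Q^{-1}(1+|\mathbf c|^2)\,d\nu$, and average the functions

$$\frac{Q\,\mathbf c}{1+|\mathbf c|^2}\,\varphi(w\cdot x-b).$$

The real part of the average is $\overline N$ for a sum $N$ of $n$ $H$-blocks with the stated parameter bounds.

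For fixed $x,v,r$, the vector $X=Q\,\mathbf c\,Y/(1+|\mathbf c|^2)$ has the corresponding derivative of (3.6) as its mean. Since $|\mathbf c|^m\le(1+|\mathbf c|^2)^{m-1}$ for $m\ge2$, (3.7) gives

$$\mathbb E|X|^m\le Q^{m-1}\int_\Omega|Y|^m\,d\nu\le m!\,(C^kM)^{m-1}.$$

By Lemma 2.6(1), the sampling error at $(x,v,r)$ exceeds $e^{-k}$ with probability at most $2\exp(-n/(C^kM))$.

Since $D\le M\le e^{k/\eta}$, the vector $X$ is $e^{C_*k}$-Lipschitz in $(x,v)$. It is therefore enough to control the error on a net of mesh $e^{-C_*k}$ in the product of $U$ and the unit sphere of $H$. Such a net has at most $e^{C_*kD}$ points. A union bound gives (3.5) with positive probability for some $n\le C^kDM$. □

We now combine the two theorems.

**Theorem 3.3.** *Let $\sigma$ be admissible and $\eta>0$. Let $K\subset\mathbb R^d$ be compact, and let $(T_x)_{x\in K}$ be $(A,t)$-regular with $A,t>0$. Then there is a network $N$ with*

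$$n\le C_*\,D(K,t)\,M(K,c_*t)^{1+\eta}\,\log^C(2R/t) \tag{3.8}$$

*neurons such that*

$$|N(x)-T_x(x)|\le CAt^2,\qquad|\nabla N(x)-\nabla T_x|\le CAt\qquad(x\in K). \tag{3.9}$$

*If $K$ is convex, then (3.8) can be replaced by $n\le C_*M(K,c_*t)^{1+\eta}$.*

*In particular, for $f\in C^1(\mathbb R^d)$ with $\omega_1(f,t)>0$, a network of this size satisfies*

$$\|f-N\|_{\infty,K}\le Ct\,\omega_1(f,t),\qquad\|\nabla f-\nabla N\|_{\infty,K}\le C\omega_1(f,t). \tag{3.10}$$

*For continuous $f$ with $\omega_0(f,t)>0$, a network of this size satisfies $\|f-N\|_{\infty,K}\le C\omega_0(f,t)$.*

*Proof.* We may assume $A=1$ and $\eta\le1$. It is enough to obtain the exponent $1+C\eta$ and then rename $\eta$.

After a translation, $K$ is within distance $t$ of a linear subspace $H$ of dimension $D=D(K,t)$. Let $P$ be the projection onto $H$ and put $K'=PK$. For each $x'\in K'$, choose a preimage $y\in K$ and set $T^0_{x'}=T_y$. The family $T^0$ is $(5,t)$-regular on $K'$.

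Let $M=M(K,c_0\sqrt\eta\,t/4)$, and let $x_1,\dots,x_M\in K'$ be the projection of a corresponding net. Note that $D\le M$. Put

$$L=\lceil\log_2(2R/t)\rceil,\qquad k=k_0+\lceil\eta\log(2M)+10\log L\rceil.$$

For $0\le l\le L$, put

$$t_l=2^{L-l}t,\qquad s_l=t_l\sqrt{\eta/k},\qquad U_l=H\cap\bigcup_jB(x_j,\delta s_l/2).$$

Then (2.4) holds, $s_l\sqrt{\log(2M)}\le t_l$, and $\delta s_l/2\le t_l$. The radius of the net is at most $\delta s_l/4$. Hence $U_l$ contains every point of $H$ within distance $s_l$ of $K'$.

We construct families $T^l$ and functions $F_l$, $h_l=F_l*\gamma_{s_l}$, $N_l$ and $u_l$ such that

$$[F_l-T^l_x]_{y,s_l}\le Ct_l^2\qquad(x\in K',\ |y-x|\le t_l) \tag{3.11}$$

and

$$|u_l|\le\frac{s_l^2}L,\qquad|\nabla u_l|\le\frac{s_l}L,\qquad|\partial_v\nabla u_l|\le\frac1L\quad\text{on }U_l\qquad(v\in H,\ |v|=1). \tag{3.12}$$

Start with the affine function $F_0=h_0=N_0=T^0_{x_1}$ and with $u_0=0$. Since $t_0\ge\operatorname{diam}K'$, (3.11) follows from regularity and (2.3).

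Suppose that the stages before $l$ are complete, and set

$$T^l_x=T^0_x-\sum_{j<l}J_xu_j.$$

We check that the regularity constant does not grow with $l$. Let $j<l$, $x,y\in K'$, $r=|x-y|$ and $z\in\mathbb R^d$. If $r\le s_j$, use the last bound in (3.12) on the segment from $x$ to $y$. If $r>s_j$, use the first two bounds at $x$ and $y$. In both cases,

$$|J_xu_j(z)-J_yu_j(z)|\le\frac{2r^2+r|z-x|+r|z-y|}L\le\frac6L\big(|z-x|^2+|z-y|^2\big).$$

So $T^l$ is $(11,t_l)$-regular. Theorem 3.1 gives $F_l$ satisfying (3.11) with an absolute constant.

Since $s_{l-1}=2s_l$, we have $h_l-h_{l-1}=G_l*\gamma_{s_l}$, where $G_l=F_l-F_{l-1}*\gamma_{\sqrt3s_l}$. For each $x\in K'$,

$$G_l=(F_l-T^l_x)-(F_{l-1}-T^{l-1}_x)*\gamma_{\sqrt3s_l}-J_xu_{l-1}.$$

Jensen's inequality, (3.11) and (3.12) show that $[G_l]_{y,s_l}\le Ct_l^2$ for $y\in U_l$.

Apply Theorem 3.2 to $z\mapsto G_l(s_lz)/(Ct_l^2)$ and scale back. We obtain a sum $N_l$ of at most $C^kDM$ $H$-blocks. Its error $u_l=N_l-(h_l-h_{l-1})$ satisfies (3.12), because

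$$C\,\frac{t_l^2}{s_l^2}\,e^{-k/5}=\frac{Ck}\eta\,e^{-k/5}\le e^{-k/10}\le\frac1L.$$

This completes the construction.

Put $N=\sum_{l=0}^LN_l=h_L+\sum_{l=1}^Lu_l$. For $x'\in K'$,

$$J_{x'}N-T^0_{x'}=(J_{x'}h_L-T^L_{x'})+J_{x'}u_L.$$

By (3.2) and (3.12), this affine function has absolute value at most $Ct^2$ at $x'$ and gradient of norm at most $Ct$. Also, $|\partial_v\nabla N(x')|\le C$ for unit vectors $v\in H$, because $\nabla h_L$ is $C$-Lipschitz and the $u_l$ contribute at most $1$ in total.

Write $x\in K$ as $x'+z$, where $x'=Px$ and $|z|\le t$. The function $N$ is affine in the directions of $H^\perp$. Therefore $N(x)=J_{x'}N(x)$, its normal derivatives at $x$ and $x'$ agree, and

$$\partial_vN(x)=\partial_vN(x')+z\cdot\partial_v\nabla N(x')\qquad(v\in H).$$

Thus (3.9) holds with $T^0_{x'}$ in place of $T_x$. Since $T^0_{x'}=T_y$ with $|x-y|\le2t$, regularity and (2.3) give (3.9) itself.

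By Lemma 2.4, we may replace $N$ by a network with at most

$$C_*LC^kDM\le C_*DM^{1+C\eta}L^C$$

neurons. This proves (3.8). For convex $K$, Lemma 2.2 with $m=\lceil1/\eta\rceil$ bounds both $D$ and $L^C$ by $C_*M(K,c_*t)^\eta$. The last two assertions follow from the examples after Definition 2.5. □

The admissibility assumption can be removed at a polynomial cost.

**Theorem 3.4.** *Let $\sigma$ be any nonpolynomial $C^\infty$ function. Then the error estimates of Theorem 3.3 hold with*

$$n\le C_*\,D(K,t)^{3/2}\,M(K,c_*t)^{1+\eta}\,\frac Rt\,\log^C(2R/t).$$

*If $K$ is convex, they hold with $n\le C_*M(K,c_*t)^{2+\eta}$.*

*Proof.* By scaling and translation, assume $A=t=1$ and $0\in K'$. Carry out the preceding construction for the cosine, stopping before Lemma 2.4 is applied.

By the parameter bounds in Theorem 3.2, every block satisfies $|w\cdot x|\le\Gamma$ on $K$, where $\Gamma=C^k\sqrt D\,R\ge e^k$. The number of blocks and the sizes of their parameters are at most $\Gamma^{C_*}$.

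Replace $e^{i\tau}$ by its Taylor polynomial of degree $\lceil10\Gamma\rceil$. The error in $C^1[-\Gamma,\Gamma]$ is at most $e^{-\Gamma}$. So $N$ and $\nabla N$ change on $K$ by at most $\Gamma^{C_*}e^{-\Gamma}$, which is at most $1$ when $k_0$ is large. By (2.2), each modified block is a $C^1$ limit of sums of three functions $p(w\cdot x)$, where $p$ is a real polynomial of degree at most $C\Gamma$.

There is a point at which no derivative of $\sigma$ vanishes, by the theorem of Corominas and Sunyer Balaguer (see [19, Section 3]). Under this condition, every univariate polynomial of degree $m$ is a $C^1$ limit, on a compact interval, of networks with $m+1$ neurons [9, Theorem 3.2]. Each block therefore costs at most $C\Gamma$ neurons. This gives the first bound after renaming $\eta$. The second follows from Lemma 2.2. □

We turn to the lower bound. A neuron has about $d$ parameters and a gradient has $d$ components, so the dimension cancels in the count. Let $K_\epsilon$ denote the closed $\epsilon$-neighborhood of $K$.

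**Theorem 3.5.** *Let $\sigma$ be the logistic function, $\tanh$ or $\cos$. There is an absolute constant $c_1>0$ with the following property. Let $K$ be compact, $M=M(K,t)\ge2$ and $0\le\epsilon\le t/4$. Suppose that every $f$ with a $1$-Lipschitz gradient has a network with $n$ neurons satisfying $|\nabla f-\nabla N|\le c_1t$ on $K_\epsilon$.*

(1) *If $\epsilon>0$, then $n\ge cM/\log(MR/\epsilon)$.*

(2) *If $K$ is convex, then $n\ge cM/\log M$, even when $\epsilon=0$.*

*Proof.* Choose $M$ points of $K$ whose mutual distances exceed $t$. Their affine hull $H$ has dimension $m$ with $1\le m<M$. We first move each point by at most $t/4$, within $K_\epsilon\cap H$, so that all of them have coordinates in $\{0,1,\dots,Q\}$ in some affine coordinate system of $H$.

In case (1), round to a cubic lattice of mesh $\epsilon/m$. This gives $Q\le CMR/\epsilon$.

In case (2), choose $m+1$ of the points spanning a simplex $S$ of largest volume. Take the coordinates in which $S$ is the standard simplex. By Cramer's rule, all $M$ points have coordinates in $[-1,1]$. Put $\tau=t/(4R)$. For each chosen point $y$, the set $(1-\tau)y+\tau S$ lies in $K\cap B(y,t/4)$ and contains a coordinate cube of side $\tau/m$. So it contains a point with coordinates in $(\tau/m)\mathbb Z$. By Lemma 2.2, we may take $Q\le CM^2$.

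Call the new points $y_1,\dots,y_M$. They are more than $t/2$ apart. Fix an orthonormal basis $v_1,\dots,v_m$ of the directions of $H$, and a smooth function $\psi$ with $\psi(0)=1$ that vanishes on $[1/16,\infty)$. For signs $\varepsilon_{jl}=\pm1$, put

$$z_j=\frac{4c_1t}{\sqrt m}\sum_{l=1}^m\varepsilon_{jl}v_l,\qquad f(x)=\sum_{j=1}^Mz_j\cdot(x-y_j)\,\psi\Big(\frac{|x-y_j|^2}{t^2}\Big).$$

The summands have disjoint supports, and $\nabla f(y_j)=z_j$. For small $c_1$, the gradient of $f$ is $1$-Lipschitz.

If $|\nabla N(y_j)-z_j|\le c_1t$, then the sign of $\partial_{v_l}N(y_j)$ differs from $\varepsilon_{jl}$ for at most $m/16$ indices $l$. By Hoeffding's inequality, one sign pattern can serve at most the fraction $e^{-Mm/3}$ of the choices of $\varepsilon$. Hence the $Mm$ numbers $\partial_{v_l}N(y_j)$ have at least $e^{Mm/3}$ sign patterns as $N$ varies.

We may assume $n\le M/5$. Write

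$$\partial_{v_l}N(y_j)=\sum_{r=1}^nu_{rl}\,\sigma'(w_r\cdot y_j+b_r),$$

and regard the $u_{rl}$ as free variables.

For the logistic function, $\sigma'(\tau)=e^\tau/(1+e^\tau)^2$. Because the points have integer coordinates, $e^{w_r\cdot y_j+b_r}$ is a monomial of degree at most $mQ+1$ in $m+1$ positive variables attached to the $r$th neuron. The case of $\tanh$ is equivalent. For the cosine, $\sigma'(w_r\cdot y_j+b_r)$ is a polynomial of degree at most $mQ+1$ in the sines and cosines of $m+1$ angles.

After clearing positive denominators, we have $Mm$ polynomials of degree at most $CnmQ$ in at most $5nm$ variables. Lemma 2.6(2) gives $Mm/3\le Cnm\log(MQ)$, which proves both assertions. □

**Corollary 3.6.** *Let $\sigma$ be the logistic function, $\tanh$ or $\cos$. Then (1.2) holds for every $\eta,t>0$, every $d$, and every compact convex set $K\subset\mathbb R^d$.*

*Proof.* If $\nabla f$ is $1$-Lipschitz, then $(J_xf)$ is $(6,t)$-regular for every $t$. Apply Theorem 3.3 at the scale $ct$ and Theorem 3.5 at the scale $t/c_1$. The lower bound is trivial when the covering number is $1$. □

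## 4. Examples

We apply the results to two kinds of sets. The first is the simplex

$$\Delta_d=\Big\{x\in[0,\infty)^d:\sum_jx_j\le1\Big\},$$

on which Bernstein polynomials are naturally defined. For the logistic function, $\tanh$ and $\cos$, there is an absolute constant $t_0>0$ such that

$$d^{\,c/t^2}\le n_\sigma(\Delta_d,t)\le d^{\,C/t^2}\qquad(d^{-1/4}\le t\le t_0). \tag{4.1}$$

Indeed, the average of $m$ independent random vertices with mean $x$ has mean square distance at most $1/m$ from $x$. So $M(\Delta_d,1/\sqrt m)\le(d+1)^m$.

Conversely, let $d\ge256$ and $m\le\sqrt d$. A random $m$-element subset of $\{1,\dots,d\}$ meets a given one in more than $m/2$ elements with probability at most $2^m(m/d)^{m/2}\le d^{-m/8}$. A greedy choice therefore gives at least $d^{m/8}$ subsets with pairwise intersections of size at most $m/2$. The centroids of the corresponding faces are at least $1/\sqrt m$ apart. Now (4.1) follows from Corollary 3.6.

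Thus the order $1/\sqrt m$ of the Bernstein polynomial of degree $m$, which is not the best order on $[0,1]$, is the exact order for $d^m$ neurons in the range (4.1). By Theorem 3.4, the upper bound holds for every activation function allowed in [9], with $C$ depending on $\sigma$.

For the second example, let $K$ be any compact set of diameter at most $1$ with $M(K,t)\le Bt^{-\beta}$ for $0<t\le1$. No manifold structure is assumed. Let $\sigma$ be admissible, let $\epsilon>0$, and suppose that $\nabla f$ is Hölder continuous with exponent $\alpha\in(0,1]$ and constant $1$. For $n\ge C'd$, Theorem 3.3 gives a network with at most $n$ neurons such that

$$\|f-N\|_{\infty,K}\le C'(d/n)^{(1+\alpha)/(\beta+\epsilon)},\qquad\|\nabla f-\nabla N\|_{\infty,K}\le C'(d/n)^{\alpha/(\beta+\epsilon)},$$

where $C'$ depends only on $B,\beta,\epsilon$ and $\sigma$. So, for this range of smoothness, one hidden layer attains the order determined by the box dimension up to $\epsilon$, with a number of neurons linear in $d$.

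Higher derivatives were proposed for study at the end of [9]. For them, no bound in terms of covering numbers alone is possible. The Hessian of (1.1) has rank at most $n$, so approximating the Hessian of $|x|^2/2$ with operator norm error less than $1$ requires $d$ neurons even at a single point. For first derivatives, it remains open whether the factor $D(K,t)$ in (3.8) can be removed when $K$ is not convex.
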